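# Beyond Exponential Decay: Sparsity and Factorization of the Dual Hessian for Input-Constrained Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract** Banded approximations of the dual Hessian rely on an exponential decay, which can be lost when integrating or oscillating subsystems saturate. We identify the structure that remains. We consider $M$ subsystems over a horizon $N$, with bounded stage dimensions, well-conditioned costs, and polyhedral constraints on the inputs and terminal states. The admissible dynamics include uniformly Lyapunov stable time-varying plants and any finite list of single-input time-invariant plants. Our upper bounds are independent of the barrier parameter.

For couplings through the inputs and every $\eta>0$, the dual Hessian is within a spectral factor $O(N^\eta)$ of a matrix with $O(N)$ nonzeros. A randomized algorithm computes the dual Newton step in $(MN+N^2)^{1+o(1)}$ exact arithmetic operations per digit, also when time-invariant plants have constant state couplings. For $M\ge N$, this is almost linear in the size of the data.

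We then consider box constraints, one coupling constraint per stage with arbitrary gains, and a terminal constraint on the modes that are not asymptotically stable. We determine exactly which reachable time-invariant plants always admit an approximate Cholesky factor with $O(N)$ nonzeros. All others, including the double integrator, need $\Omega(N^2)$ nonzeros in the worst case, in every ordering.

**Keywords** Distributed MPC · Dual decomposition · Interior-point methods · Spectral sparsification

## 1 Introduction

Lagrangian relaxation splits a distributed Model Predictive Control (MPC) problem into local problems that are coordinated by prices. In [16], it was shown that local logarithmic barriers make the dual function self-concordant, so that the prices can be found by Newton's method. In [22], this was extended to inexact local solutions. The main cost of such methods is the linear system with the dual Hessian, which is dense.

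For $M$ subsystems and a horizon $N$, forming and factorizing this matrix takes $O(MN^2+N^3)$ operations. A Riccati recursion [17] for the stacked system takes $O(M^3N)$. Conjugate gradients, as used in [10], terminate after $O(MN^2)$ operations in exact arithmetic. Nested dissection [14] and row sampling [4] lower some of these costs, but still end with a dense factorization of order at least $\min\{M,N\}$. For $M=N$, none of these bounds is below that of a dense system of order $N$.

Klintberg and Gros [9] proposed to avoid the dense factorization altogether. Using the estimate in [5], they showed that the dual Hessian decays exponentially away from its diagonal when the couplings are non-delayed, and they replaced it by a band. Related decay results for optimal control are given in [15], [19].

The rate in [9] depends on a condition number that can diverge as the barrier parameter tends to zero. The decay itself can also disappear. An integrator that is saturated between two distant stages ties the prices of these stages together (Section 5.1).

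A different kind of structure has been exploited for diagonally dominant matrices. Regardless of their conditioning, they admit nearly linear time solvers [21] and approximate Cholesky factors of linear size [13], [11]. In [12], several slightly larger classes were shown to be as hard as general linear systems.

In this paper, we ask which structure the dual Hessian keeps for all barrier parameters, and for which plants it can be factorized cheaply.

### 1.1 Contributions

Theorems 1 and 2 concern input and terminal constraints, under Assumptions 1 and 2 below.

- **Sparsity.** Up to a factor $N^{o(1)}$, the response of a subsystem to prices is generated by $N^{1+o(1)}$ input sequences with $N^{o(1)}$ nonzeros each. For input couplings, the dual Hessian therefore has a sparse approximation whose size does not depend on $M$ (Theorem 1).
- **Complexity.** The Newton step can be computed in $(MN+N^2)^{1+o(1)}$ exact operations per digit, without fast matrix multiplication (Theorem 2).
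- **Factorization.** In the single-resource setting of Section 4, an algebraic test on the plant decides between approximate Cholesky factors of size $O(N)$ and a worst-case size of $\Omega(N^2)$ (Theorem 3).

In Section 5, we show that Theorem 1 fails if Assumption 2 is dropped, or if hard state constraints are imposed along the horizon.

The main new step is a lifting of each local problem to a tree of small depth. It follows the auxiliary space principle of Nepomnyaschikh and Xu [23], and its outcome resembles the formulas for Sobolev trace norms in [6]. Lemma 3 adapts the weighted expanders of [13], [11], and Lemma 5 is inspired by expander codes [20].

### 1.2 Notations

We write $X\approx_\kappa Y$ if $\kappa^{-1}Y\preceq X\preceq\kappa Y$. The Euclidean norm is $|\cdot|$, and $\Delta$ applied to a sequence is the forward difference.

A *form* is a function $Q$ that is a positive definite quadratic on a subspace and $+\infty$ elsewhere. Its *inverse* is the positive semidefinite matrix defined by
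$$\lambda^TQ^{-1}\lambda=\max_u\ 2\lambda^Tu-Q(u).$$
By conjugate duality, $Q\approx_\kappa Q'$ if and only if $Q^{-1}\approx_\kappa Q'^{-1}$. Moreover, for any matrix $R$,
$$u\mapsto\min\{Q(v):Rv=u\}\quad\text{has the inverse}\quad RQ^{-1}R^T. \tag{1}$$

Operation counts refer to exact real arithmetic with square roots, comparisons and random numbers.

## 2 Preliminaries

### 2.1 Problem formulation

Let $N\ge2$, $z_{k,i}=(x_{k,i},u_{k,i})$ for $i<N$, and $z_{k,N}=x_{k,N}$. With given initial states, we consider
$$
\begin{aligned}
\min_z\quad&\sum_{k=1}^M\sum_{i=0}^N\tfrac12z_{k,i}^TH_{k,i}z_{k,i}+c_{k,i}^Tz_{k,i}&&\text{(2a)}\\
\text{s.t.}\quad&\sum_{k=1}^M\big(E_kx_{k,i}+F_{k,i}u_{k,i}\big)=e_i&&\text{(2b)}\\
&x_{k,i+1}=A_{k,i}x_{k,i}+B_{k,i}u_{k,i}+h_{k,i}&&\text{(2c)}\\
&G_{k,i}u_{k,i}\le f_{k,i},\qquad x_{k,N}\in\mathcal X_k,&&\text{(2d)}
\end{aligned}
$$
where the constraints hold for $0\le i<N$ and $e_i\in\mathbb R^r$. The terminal sets $\mathcal X_k$ are given by linear equalities and inequalities, possibly none. We assume that some feasible point satisfies all inequalities strictly.

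**Assumption 1** *For an integer $\gamma$, all stage dimensions and the numbers of constraints per stage are at most $\gamma$, and $\gamma^{-1}I\preceq H_{k,i}\preceq\gamma I$. If $E_k\ne0$, then $A_{k,i}=A_k$ is independent of $i$.*

In the following, we omit $k$ when a single subsystem is considered, and write $\Phi(i,j)=A_{i-1}\cdots A_j$.

**Assumption 2** *After a known change of coordinates $x_i\mapsto U_ix_i$ with $\|U_i\|,\|U_i^{-1}\|\le\gamma$, each subsystem is a parallel connection of blocks with a common input, each of one of the following types:*

*(a) Lyapunov stable: $\|\Phi(i,j)\|\le\gamma$ for all $i\ge j$.*

*(b) A chain of integrators with a scalar drive, where the vectors $g_i$ are arbitrary:*
$$\xi^1_{i+1}=\xi^1_i+g_i^Tu_i,\qquad\xi^s_{i+1}=\xi^s_i+\xi^{s-1}_i,\quad s=2,\dots,\mu.$$

*(c) Exponentially unstable: $\|B_i\|\le\gamma$ and $\|\Phi(i,j)^{-1}\|\le\gamma e^{-(i-j)/\gamma}$ for all $i\ge j$.*

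Throughout Section 3, $C$ denotes constants that depend only on $\gamma$.

*Remark 1* Unreachable states can be discarded, since only the response from the zero state will matter. By the Jordan form, Assumption 2 then holds, for some $\gamma$, for every time-invariant plant whose eigenvalues on the unit circle are semisimple.

It also holds for every single-input time-invariant plant. Indeed, a reachable Jordan block with eigenvalue $\zeta$, $|\zeta|=1$, is similar to a chain whose right-hand sides are multiplied by $\zeta$. Multiplying its state at time $i$ by $\zeta^{-i}$ and taking real and imaginary parts gives blocks of type (b).

### 2.2 Dual decomposition with second-order information

We relax (2b) with multipliers $\lambda\in\mathbb R^{rN}$, and replace the inequalities by a logarithmic barrier with parameter $\tau>0$. Let $d(\lambda,\tau)$ be the negative of the optimal value of the relaxed problem.

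Let $x_i(u)$ denote the response to an input sequence $u$ when $x_0=0$ and $h=0$, and define
$$J_ku=\big(E_kx_i(u)+F_{k,i}u_i\big)_{i<N}.$$
The Hessian of the local barrier problem, as a function of the inputs, is the form
$$Q(u)=\sum_{i=0}^Nz_i^TH_iz_i+\sum_{i=0}^{N-1}u_i^TG_i^T\Sigma_iG_iu_i+\Theta_0(x_N), \tag{3}$$
where $x_i=x_i(u)$. The matrix $\Sigma_i$ is diagonal, with entries $\tau$ divided by the squared slacks. The term $\Theta_0$ contains the corresponding terminal terms, and is $+\infty$ unless the homogeneous terminal equalities hold.

Differentiating the local optimality conditions gives
$$S:=\nabla^2d(\lambda,\tau)=\sum_{k=1}^MJ_kQ_k^{-1}J_k^T. \tag{4}$$
The Newton step solves $Sp=-\nabla d$, which is consistent since (2) is feasible. A product with $Q_k^{-1}$ is a linear-quadratic problem, so a product with $S$ takes $O(MN)$ operations.

## 3 Quasi-structure of the dual Hessian

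In this section, we approximate (4) without using any bound on the barrier weights.

### 3.1 Localizing an input

Let $y_i(u)$ collect the states of the blocks of type (a) and the last state $\xi^\mu_i$ of each chain. We put $y_i=0$ for $i<0$. Beyond $N$, we continue with zero input, and with $A_i=I$ in blocks of type (a). Hence $|y_i|\le C|x_N|$ for $N\le i\le N+\gamma$.

**Lemma 1** *Let $D_i=I+G_i^T\Sigma_iG_i$ and $\Theta(x)=|x|^2+\Theta_0(x)$. Then $Q\approx_CQ_0$, where*
$$Q_0(u)=\sum_{i=0}^{N-1}\big(u_i^TD_iu_i+|y_i(u)|^2\big)+\Theta(x_N(u)).$$

*Proof* By Assumptions 1 and 2, it suffices to bound the sum of squares of the omitted states by $CQ_0$. In a chain, $\xi^s=\Delta^{\mu-s}\xi^\mu$, which gives the bound. In a block of type (c),
$$x_j=\Phi(N,j)^{-1}x_N-\sum_{i=j}^{N-1}\Phi(i+1,j)^{-1}B_iu_i,$$
and Young's inequality gives $\sum_j|x_j|^2\le C(|x_N|^2+|u|^2)$. □

For a time scale $L\ge1$, we measure a state by the seminorm
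$$|x|_L^2=L\,|x^{(a)}|^2+\sum_{\text{chains}}\sum_{s=1}^\mu L^{2(\mu-s)+1}(\xi^s)^2,$$
where $x^{(a)}$ is the part of type (a). This seminorm controls the free response. It is in turn controlled when an input is cut off smoothly.

**Lemma 2** *Let $L\ge1$ and $1\le t<N$ be integers.*

*(i) If $u_i=0$ for $i\ge t$, then for every integer $\rho\ge1$,*
$$\sum_{i=t}^{t+\rho L}|y_i(u)|^2\le C\rho^{2\gamma}|x_t(u)|_L^2.$$

*(ii) Let $\chi:\mathbb Z\to\mathbb R$ vanish outside $[t-2L,t-1]$, with $|\Delta^s\chi|\le CL^{-s}$ for $0\le s\le\gamma$. Then for every $u$,*
$$|x_t(\chi u)|_L^2\le C\sum_{i=t-2L}^{t+\gamma}|y_i(u)|^2.$$

*Proof* We treat each block separately. Claim (i) follows from $\|\Phi\|\le\gamma$ for type (a), and from $y_{t+i}=\sum_s\binom{i}{\mu-s}\xi^s_t$ for type (b).

For (ii) and type (a), let $x_i=x_i(u)$ and substitute $B_iu_i=x_{i+1}-A_ix_i$. Since $x_0=0$ and $\chi_t=0$, summation by parts gives
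$$x_t(\chi u)=\sum_{i=1}^t(\chi_{i-1}-\chi_i)\,\Phi(t,i)\,x_i.$$
At most $2L+1$ coefficients are nonzero, each of norm at most $C/L$. The Cauchy-Schwarz inequality gives the claim.

For type (b), we have $g_i^Tu_i=\Delta^\mu y_i(u)$ for $0\le i<N$, and $\Delta^\mu y_i(u)=0$ for $i<0$. With $\psi_i=\binom{t-1-i}{s-1}\chi_i$,
$$\xi^s_t(\chi u)=\sum_i\psi_i\,\Delta^\mu y_i(u)=(-1)^\mu\sum_i(\Delta^\mu\psi)_{i-\mu}\,y_i(u).$$
The last sum runs over $t-2L\le i<t+\mu$, and Leibniz' rule gives $|\Delta^\mu\psi|\le CL^{s-1-\mu}$. Hence $\xi^s_t(\chi u)^2\le CL^{2(s-\mu)-1}\sum_iy_i(u)^2$ over this range, as required. □

### 3.2 Lifting to a tree

Fix an integer $K\ge1$. Let $\rho=\lceil N^{1/K}\rceil\ge2$ and $L_j=\rho^j$ for $0\le j\le K$. Fix also a piecewise polynomial $\chi:\mathbb R\to[0,1]$ with $\gamma$ continuous derivatives, which is positive exactly on $(-1,1)$ and satisfies $\sum_{a\in\mathbb Z}\chi(t-a)=1$.

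For an integer tuple $\alpha=(a_K,\dots,a_j)$, define
$$\chi_\alpha(t)=\prod_{l=j}^K\chi(t/L_l-a_l),\qquad I_\alpha=\{0\le i<N:\chi_\alpha(i)>0\}.$$
We call $\alpha$ a *node of level $j$* if the integer interval $I_\alpha$ is nonempty. We then write $L_\alpha=L_j$ and $t_\alpha=1+\max I_\alpha$. The parent $\alpha'$ is obtained by deleting $a_j$. There are at most two nodes of level $K$, and for these we set $t_{\alpha'}=N$.

The following properties are immediate:

- $I_\alpha\subseteq I_{\alpha'}$ below level $K$, and $0\le t_{\alpha'}-t_\alpha\le2\rho L_\alpha$ at every level.
- A node $\alpha$ of positive level has at most $2\rho+1$ children, whose functions sum to $\chi_\alpha$ on $\{0,\dots,N-1\}$.
- Each time lies in at most $2^{K+1}$ intervals $I_\alpha$ of a given level.
- $|\Delta^s\chi_\alpha|\le CL_\alpha^{-s}$ for $s\le\gamma$, by Leibniz' rule and $\sum_{l\ge j}L_l^{-1}\le2L_j^{-1}$.

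A leaf $\beta$, i.e. a node of level $0$, contains a single time $i(\beta)$. We give each leaf its own input $v_\beta$, applied at that time. Let $u^\alpha$ be the sum of the inputs of the leaves below $\alpha$, and let $Rv$ be the sum over all leaves. The *lifted form* is
$$\tilde Q(v)=\sum_\beta v_\beta^TD_{i(\beta)}v_\beta+\sum_{\alpha:\,t_\alpha<N}|x_{t_\alpha}(u^\alpha)|^2_{L_\alpha}+\Theta(x_N(Rv)). \tag{5}$$

It is essential that the next estimate loses a power of $\rho$ only once, and not once per level.

**Proposition 1** *We have $Q^{-1}\approx_\kappa R\tilde Q^{-1}R^T$ with $\kappa=C^K\rho^{2\gamma+1}$.*

*Proof* By Lemma 1 and (1), it suffices to compare $Q_0(u)$ with $\min\{\tilde Q(v):Rv=u\}$.

Given $u$, take $v_\beta=\chi_\beta(i(\beta))\,u_{i(\beta)}$. Then $u^\alpha=\chi_\alpha u$ and $Rv=u$. The first sum in (5) is at most $\sum_iu_i^TD_iu_i$, since the weights at each time are nonnegative and sum to one.

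Lemma 2(ii) bounds the term of $\alpha$ by $C\sum|y_i(u)|^2$ over $[t_\alpha-2L_\alpha,t_\alpha+\gamma]$. If this range contains a given time $i$, then $\chi_\alpha$ is positive within distance $CL_\alpha$ of $i$. This leaves at most $C$ choices for each entry of $\alpha$. Each time is therefore counted at most $C^K$ times, and $\tilde Q(v)\le C^KQ_0(u)$.

Conversely, let $v$ be arbitrary and $u=Rv$. Each $u_i$ is a sum of at most $2^{K+1}$ leaf inputs, so $\sum_iu_i^TD_iu_i\le2^{K+1}\tilde Q(v)$. The terminal terms of $Q_0$ and $\tilde Q$ coincide.

Now fix $i<N$. A leaf with $t_\beta>i$ does not affect $y_i$. A leaf with $t_\beta\le i$ has exactly one ancestor $\alpha$, possibly itself, with $t_\alpha\le i<t_{\alpha'}$. Consequently,
$$y_i(u)=\sum_{\alpha:\ t_\alpha\le i<t_{\alpha'}}y_i(u^\alpha).$$
Each of these nodes has level $K$ or satisfies $i\in I_{\alpha'}$, so the sum has at most $C^K\rho$ terms. By the Cauchy-Schwarz inequality and Lemma 2(i),
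$$\sum_{i<N}|y_i(u)|^2\le C^K\rho\sum_{\alpha:\,t_\alpha<N}\ \sum_{i=t_\alpha}^{t_{\alpha'}-1}|y_i(u^\alpha)|^2\le C^K\rho^{2\gamma+1}\tilde Q(v).\qquad\square$$

### 3.3 A sparse approximation of the dual Hessian

The form (5) is block diagonal, apart from at most $C$ squares at each node and in the terminal term. We next show that one square can be absorbed at the price of doubling the number of nonzeros in a column.

We use the standard fact that graphs of bounded degree, with a spectral gap bounded away from zero, can be built in linear time on any number of vertices. For instance, one can merge vertices of the Margulis graphs [8].

**Lemma 3** *Given $g\in\mathbb R^n$ and $w\in(0,\infty]$, one can compute in $O(n)$ operations a matrix $W$ with $O(n)$ columns, each with at most two nonzeros, such that $WW^T\approx_C(I+wgg^T)^{-1}$.*

*Proof* Coordinates with $g_i=0$ are handled by unit columns, so assume that there are none. The inverse equals $\theta I+(1-\theta)\Pi$, where $\theta=(1+w|g|^2)^{-1}$ and $\Pi$ projects orthogonally onto $g^\perp$. It thus suffices to approximate $\Pi$. With $m_i=g_i^2$ and $f_i=\lambda_i/g_i$,
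$$\lambda^T\Pi\lambda=\min_a\sum_im_i(f_i-a)^2. \tag{6}$$

Let $\bar m$ be the mean of the $m_i$. Replace each index with $m_i\ge\bar m/2$ by $\lceil m_i/\bar m\rceil$ copies of mass $\bar m$. This changes its mass by at most a factor two, and creates between $n/2$ and $2n$ copies. Connect the copies by an expander with edge weights $\bar m$. Attach every remaining index $i$ to a copy by an edge of weight $m_i$, using each copy at most twice.

Let $\mathcal E$ be the weighted sum of $(f_i-f_j)^2$ over the edges. Each weighted degree is at most $C$ times the mass, so $\mathcal E$ is at most $C$ times (6).

For the converse, let $a$ be the mean of $f$ over the copies. The spectral gap bounds their contribution to (6) by $C\mathcal E$. An index $i$ attached to a copy of $j$ contributes at most $2m_i(f_i-f_j)^2+2\bar m(f_j-a)^2$. Hence (6) is at most $C\mathcal E$.

Finally, each edge gives a column with at most two nonzeros. □

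**Theorem 1** *Let Assumptions 1 and 2 hold. Let $K\ge1$ and $\kappa=C^KN^{C/K}$. Then the following holds for all $M$, $\lambda$ and $\tau>0$.*

*(i) In $C^KN$ operations, each subsystem can compute a matrix $V_k$ with at most $C^KN$ columns, each with at most $C^K$ nonzeros, such that $Q_k^{-1}\approx_\kappa V_kV_k^T$.*

*(ii) If all $E_k=0$, there is a matrix $\tilde S$ with at most $C^KN$ nonzeros such that $\tilde S\approx_{2\kappa}S$.*

*Proof* Suppose that a form $P$ satisfies $P^{-1}\approx_\omega VV^T$. By (1), this means that $P(v)\approx_\omega\min\{|s|^2:Vs=v\}$. Adding $w(g^Tv)^2$ to both sides and using (1) again gives
$$\big(P+w(g^T\cdot)^2\big)^{-1}\approx_\omega V\big(I+wV^Tgg^TV\big)^{-1}V^T.$$
By Lemma 3, we may therefore replace $V$ by $VW$. This *update* multiplies $\omega$ and the number of columns by at most $C$, and at most doubles the number of nonzeros per column.

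We start with a factor of $D_{i(\beta)}^{-1}$ at each leaf and move upwards. At a node, we place the matrices of the children in a block diagonal matrix, whose approximation factor is the largest of theirs. We then make one update for each square of that node in (5). At the top, we do the same with the squares of $\Theta$, where equalities have $w=\infty$.

There are at most $CK$ updates above any leaf. The final matrix $V$ thus has at most $C^KN$ columns with at most $C^K$ nonzeros each, and $VV^T\approx_{C^K}\tilde Q^{-1}$. The vectors $g$ of a node are obtained by a backward recursion over $I_\alpha$, and an update costs $C^K$ operations per column. Taking $V_k=RV$ and applying Proposition 1 proves (i).

By (4), $S\approx_\kappa\sum aa^T$, where $a$ runs over the columns of all $J_kV_k$. If $E_k=0$, then $J_k$ is block diagonal, and each $a$ has at most $C^K$ nonzeros. By [1], any sum of matrices $aa^T$ of order $n$ is approximated within a factor two by a nonnegative combination of $O(n)$ of its terms. With $n=rN$, this proves (ii). □

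*Remark 2* A fixed $K\ge C/\eta$ gives $O(N)$ nonzeros and a factor $O(N^\eta)$. The choice $K=\lceil\sqrt{\log N}\rceil$ makes both $C^K$ and $\kappa$ equal to $e^{O(\sqrt{\log N})}$. The pattern of $\tilde S$ depends on the barrier weights.

### 3.4 Complexity of the Newton step

We now turn Theorem 1 into an algorithm, which also allows $E_k\ne0$. It uses the following row sampling result.

**Lemma 4** *Let $\mathcal A$ have $m$ rows and $n\le m$ columns. There is a randomized procedure that, with probability at least $0.99$, returns a matrix $\hat{\mathcal A}$ of $O(n\log m)$ rescaled rows of $\mathcal A$ with $\hat{\mathcal A}^T\hat{\mathcal A}\approx_2\mathcal A^T\mathcal A$.*

*It has $O(\log m)$ rounds. Apart from $O(m)$ operations, each round only needs the following information about one matrix $\mathcal B$ of $O(n\log m)$ rescaled rows. For every row $a$ of $\mathcal A$, it needs to know whether $a$ lies in the row space of $\mathcal B$ and, if so, the number $a^T(\mathcal B^T\mathcal B)^+a$ up to a factor two.*

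*Proof* Start with all leverage score estimates equal to one. Use [4, Theorem 3] to halve their sum until it is $O(n)$, and then apply [4, Lemma 4]. The oversampling factor is $O(\log m)$ throughout. □

**Theorem 2** *Let Assumptions 1 and 2 hold, let $0<\varepsilon<1$, and let the local solutions at $(\lambda,\tau)$ be given. Let $p^*$ be an exact Newton step. With probability at least $0.9$, a vector $p$ with $\|p-p^*\|_S\le\varepsilon\|p^*\|_S$ can be computed in*
$$(MN+N^2)\;e^{C\sqrt{\log N}}\,(\log 2MN)^C\,\log(2/\varepsilon)$$
*operations.*

*Proof* Take $K=\lceil\sqrt{\log N}\rceil$, and let $\hat O$ hide factors $e^{C\sqrt{\log N}}(\log 2MN)^C$. Let the rows of $\mathcal A$ be the vectors $J_kv$, where $v$ runs over the columns of all $V_k$, padded with zero rows if necessary. We store only the sparse vectors $v$. There are $m=\hat O(MN)$ rows, and $\mathcal A^T\mathcal A\approx_\kappa S$ with $\kappa=\hat O(1)$.

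We first show that a product with any $s$ rows of $\mathcal A$, or with the transpose of these rows, costs $\hat O(s+N)$. For the product with a vector $q$, we need $\hat O(s)$ blocks
$$(J_k^Tq)_i=F_{k,i}^Tq_i+B_{k,i}^T\sum_{i<t<N}(A_k^T)^{t-i-1}E_k^Tq_t.$$
Split each range of summation into $O(\log N)$ dyadic intervals $I$. By the Cayley-Hamilton theorem, the contribution of $I$ is obtained in $O(\log N)$ operations from the remainder of $\sum_{t\in I}q_tz^{t-\min I}$ modulo the characteristic polynomial of $A_k$.

A polynomial of degree less than $|I|$ can be reduced modulo $s_I$ monic polynomials of bounded degree in $|I|+s_I$ operations, up to logarithmic factors [7, Chapter 10]. Summing over the dyadic intervals gives $\hat O(s+N)$. This computation is linear in $q$, so the transposed product has the same cost by the transposition principle [3, Chapter 13].

Next, let $\mathcal B$ consist of $\hat O(N)$ rescaled rows. Conjugate gradients on the normal equations, started at zero, apply $\mathcal B^+$ exactly in at most $rN$ steps. This costs $\hat O(N^2)$.

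We can now supply the information in Lemma 4. For a standard Gaussian vector $g$, the entry $a^T\mathcal B^+g$ of $\mathcal A\mathcal B^+g$ is Gaussian with variance $a^T(\mathcal B^T\mathcal B)^+a$. Hence $O(\log m)$ samples per round estimate all these numbers up to a factor two, with total failure probability at most $0.01$. Likewise, $a^T(I-\mathcal B^+\mathcal B)g$ is almost surely nonzero exactly when $a$ lies outside the row space. We thus obtain $\hat{\mathcal A}$ in $\hat O(MN+N^2)$ operations.

Finally, $\hat{\mathcal A}^T\hat{\mathcal A}\approx_{2\kappa}S$. Richardson's iteration with this preconditioner reaches the accuracy $\varepsilon$ in $O(\kappa^2\log(2/\varepsilon))$ steps. Each step uses one product with $S$ and one exact conjugate gradient solve with $\hat{\mathcal A}^T\hat{\mathcal A}$. □

*Remark 3* The proof uses finite termination of conjugate gradients. Theorem 2 is a statement about arithmetic complexity, and makes no claim about floating-point stability.

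## 4 Factorization of the dual Hessian

The approximations in Section 3 are sparse, but they are not triangular factors. In this section, we decide when the cheap factorization sought in [9] exists.

### 4.1 Plants of storage type

Let all subsystems have the same reachable time-invariant plant $(A,B)$. Let $(A_+,B_+)$ be the part of the plant with eigenvalues of modulus at least one, and let $x^+\in\mathbb R^\nu$ be its state.

A *single-resource problem* is an instance of (2) that satisfies Assumption 1 and has:

- $r=1$, $E_k=0$ and arbitrary gains $F_{k,i}$;
- box constraints on the inputs;
- the terminal constraint $x^+_{k,N}=0$, which is the classical stabilizing choice [18].

A *$\kappa$-factor* of a nonsingular $S$ is a lower triangular matrix $\mathcal L$ such that $\mathcal L\mathcal L^T\approx_\kappa S$ after some reordering of the dual variables.

**Definition 1** *The plant is of storage type if, in some basis, $A_+$ has exactly one nonzero in each row and column, and $B_+$ has at most one nonzero in each column.*

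Every plant with $\nu\le1$ is of storage type. A single-input plant is of storage type exactly when $\nu=0$ or the characteristic polynomial of $A_+$ has the form $z^\nu-a$. The double integrator is therefore not of storage type. Neither is an oscillator with eigenvalues $e^{\pm\mathrm i\theta}$, $0<\theta<\pi$, unless $\theta=\pi/2$.

### 4.2 A subspace that resists elimination

Expansion of the sparsity pattern forces fill in an exact factorization [14]. It does not suffice for approximate factors, since Laplacians of expanders have such factors of linear size. We therefore combine expansion with generic coefficients.

**Lemma 5** *There is a constant $c_0>0$ such that, for every large multiple $n$ of $6$, there are an integer $m\le n$ and a matrix $\Gamma$, with $n$ columns and fewer than $n$ rows, with the following properties.*

*(i) The columns form three classes of equal size, and each row has exactly one nonzero in each class.*

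*(ii) For a set $Y$ of $m$ columns, let $\mathcal U_Y$ consist of the vectors in the row space of $\Gamma$ that are supported in $Y$. Every spanning set of $\mathcal U_Y$ has at least $c_0n^2$ nonzeros in total.*

*Proof* Take a cubic expander on $n/3$ vertices [8]. In it, every vertex set $\mathcal F$ has at least $c_1\min\{|\mathcal F|,n/3-|\mathcal F|\}$ neighbors outside $\mathcal F$, for an absolute constant $c_1>0$. Denote the neighbors of $v$ by $w_j(v)$, $j\in\mathbb Z_3$.

Index rows and columns by pairs $(v,j)$, where $j$ is the class. Row $(v,j)$ has its entries in the columns
$$(v,j),\qquad(v,j+1),\qquad(w_j(v),j+2).$$
This gives (i). For a set $\mathcal R$ of rows, let $\mathcal N(\mathcal R)\supseteq\mathcal R$ be the set of columns they meet, and let $\sigma(\mathcal R)=|\mathcal N(\mathcal R)|-|\mathcal R|$.

Let $\mathcal F$ contain the vertices with all three pairs in $\mathcal R$, and $\mathcal P$ those with one or two. Every vertex of $\mathcal P$, and every outside neighbor of $\mathcal F$, has a pair in $\mathcal N(\mathcal R)\setminus\mathcal R$. Moreover, $|\mathcal R|\le3|\mathcal F|+2|\mathcal P|$ and $n-|\mathcal R|\le n-3|\mathcal F|$. With $c=(2+3/c_1)^{-1}$, it follows that
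$$\sigma(\mathcal R)\ge c\min\{|\mathcal R|,\,n-|\mathcal R|\}. \tag{7}$$

Put $\delta=\lfloor c^2n/12\rfloor$ and $m=\lceil4\delta/c\rceil$, so that $m/c+\delta\le n/2$. Delete any $\delta$ rows. Choose the remaining entries generically, so that every submatrix has the largest rank that its pattern allows. The resulting matrix $\Gamma$ has rank $n-\delta$, and hence $\dim\mathcal U_Y\ge m-\delta$.

Let $X\ne\{0\}$ be a subspace of coefficient vectors, and let $\mathcal R$ be the union of their supports. We claim that, if $x^T\Gamma$ is supported in a set $Y'$ for all $x\in X$, then
$$\dim X+\sigma(\mathcal R)\le|Y'|. \tag{8}$$
To see this, let $Z=\mathcal N(\mathcal R)\setminus Y'$, and pick $x\in X$ with support $\mathcal R$. It is a left null vector of the submatrix $\Gamma_{\mathcal RZ}$.

Suppose that this submatrix has a right null vector $w$ with $w_j\ne0$. Column $j$ has an entry in some row $i\in\mathcal R$, and $x_iw_j\neq0$. Perturbing this entry would raise the rank, which contradicts genericity. Thus $\Gamma_{\mathcal RZ}$ has rank $|Z|$. This gives $\dim X\le|\mathcal R|-|Z|$, and (8) follows.

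Call a nonzero vector *light* if it has at most $c\delta$ nonzeros. By (7), (8) and $|\mathcal R|\le n-\delta$, a light vector in the row space is a combination of fewer than $\delta$ rows.

Now add the coefficient vectors of light vectors in $\mathcal U_Y$ to a subspace $X$, one at a time. If $|\mathcal R|\le m/c$ before a step, then $|\mathcal R|\le n/2$ after it, and (7) and (8) restore $|\mathcal R|\le m/c$. We therefore always have $\sigma(\mathcal R)\ge c|\mathcal R|\ge c\dim X$. By (8), $\dim X\le m/(1+c)$.

A spanning set of $\mathcal U_Y$ must accordingly contain at least $m-\delta-m/(1+c)\ge\delta$ vectors with more than $c\delta$ nonzeros. □

### 4.3 The dichotomy

**Theorem 3** *Consider single-resource problems for a reachable plant $(A,B)$.*

*(i) If the plant is of storage type, then every nonsingular dual Hessian has a $C$-factor with at most $CN$ nonzeros. The constant $C$ depends only on the plant and on $\gamma$.*

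*(ii) Otherwise, there is a constant $c>0$, depending only on the plant, with the following property. For all large $N$, all $M\ge N$ and all $\kappa\ge1$, there is a problem with $H_{k,i}=I$ and unit boxes, and a point on its central path, at which $S$ is nonsingular and every $\kappa$-factor has at least $cN^2$ nonzeros.*

*Proof of (i)* Let $b_j$ be the columns of $B_+$ in the basis of Definition 1. The sum of squares of the stable states is at most $C|u|^2$, and the matrices $D_i$ are diagonal. Hence $Q$ is equivalent to $\sum_{i,j}[D_i]_{jj}u_{i,j}^2+\sum_i|x_i^+|^2$ subject to $x_N^+=0$. Dualizing the dynamics gives
$$\lambda^TJQ^{-1}J^T\lambda\ \approx_C\ \min_p\ \sum_{i,j}\frac{([F_i]_j\lambda_i-b_j^Tp_i)^2}{[D_i]_{jj}}+\sum_{i=1}^{N-1}|p_{i-1}-A_+^Tp_i|^2. \tag{9}$$

The objective in (9) is a sum of squares with at most two variables each. Eliminating a variable $t$ preserves this property, since for $a\neq0$,
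$$\min_t\sum_s(a_st-\ell_s)^2=|a|^{-2}\sum_{s<s'}(a_s\ell_{s'}-a_{s'}\ell_s)^2.$$
Thus $S$ is within a constant factor of a sum of such squares in $\lambda$.

By [2], a matrix of this kind becomes diagonally dominant after a positive diagonal scaling. By [13], [11], a symmetric diagonally dominant matrix of order $N$ has an $O(1)$-factor with $O(N)$ nonzeros. Undoing the scaling does not change the pattern. □

*Proof of (ii)* We realize the row space of Lemma 5 as the range of a limit of dual Hessians.

*Step 1: Three classes of times.* We call a pair $(i,j)$ of a time and an input component a *slot*, and put $\varphi_{i,j}=A_+^{-i}b_j$. The homogeneous terminal constraint reads $\sum u_{i,j}\varphi_{i,j}=0$.

The lines spanned by the nonzero $\varphi_{i,j}$, $i\in\mathbb Z$, span $\mathbb R^\nu$ and are permuted by $A_+$. If they were independent, the plant would be of storage type. Hence there is a minimal dependent set of at least three of these vectors.

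Single out three of its members and discard one of the three. Extend the remaining set to a basis using further vectors $\varphi_{i,j}$. We call the slots of the $\nu-2$ basis vectors that were not singled out *anchors*. After a time shift, all these slots lie in a fixed range $0\le i\le i_0$.

Let $\psi_{i,j}\in\mathbb R^2$ be the image of $\varphi_{i,j}$ modulo the span of the anchors. The three singled-out vectors have pairwise independent images.

Consider any two lines in $\mathbb R^2$, given by linear forms $\ell_1$ and $\ell_2$. For some $j$, the sequence $i\mapsto\ell_1(\psi_{i,j})\ell_2(\psi_{i,j})$ is not identically zero. It satisfies the reversible recurrence of order $\nu^2$ given by $A_+^{-1}\otimes A_+^{-1}$. Any $\nu^2$ consecutive times therefore contain a slot whose image lies on neither line.

Let $n$ be the largest multiple of $6$ with $4n\le\lfloor(N-i_0-1)/\nu^2\rfloor$, and consider the times $i_0<i<N$. Call a line *frequent* if at least $n$ of these times have a slot with a nonzero image on it.

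- If three lines are frequent, choose $n/3$ times for each, all distinct.
- Otherwise, there are $4n$ times with a slot whose image is nonzero and lies on no frequent line. Choose one such slot per time. Every line carries fewer than $n$ of them, so whole lines can be collected into three groups with at least $n/3$ slots each.

In both cases, we obtain three classes of $n/3$ slots at distinct times, such that images from different classes are independent. We identify these times with the columns of $\Gamma$.

*Step 2: The subsystems.* For each row of $\Gamma$, introduce a subsystem whose *free* slots are the anchors and the three slots of that row. The inputs on the free slots that satisfy the terminal constraint form a line, and are nonzero in all three slots. Choose the gains of these slots so that $J_k$ maps the line onto the span of the row. Set its other gains to zero.

Add two subsystems without free slots. Both have gain one on the first input, except at the first $\nu$ times for one and the last $\nu$ times for the other. Their other gains are zero. Any $\nu$ consecutive vectors $\varphi_{i,1}$ span all $\varphi_{i,1}$, so these two subsystems make $S$ nonsingular for every $\tau>0$. Add subsystems with zero gains to reach $M$.

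*Step 3: The central point.* For $0<\tau<1$, consider the point with zero states, zero inputs in the free slots, and inputs $1-\tau$ elsewhere. Choose $h$ and $e$ so that it is feasible. Choose the linear costs so that the gradient of the barrier objective vanishes there. It is then the central point, with $\lambda=0$.

The barrier curvature is $2\tau$ in the free slots and at least $1/\tau$ in the others. Hence the dual Hessians satisfy
$$S_\tau\to S_0\quad\text{as }\tau\to0,\qquad S_\tau\succeq S_0/3,$$
where $S_0$ is obtained by dropping the barrier terms and restricting the inputs to the free slots. The range of $S_0$ is the row space of $\Gamma$.

*Step 4: The factor.* Suppose that, along a sequence $\tau\to0$, there are $\kappa$-factors $\mathcal L_\tau$ with fewer than $c_0n^2$ nonzeros. They are bounded. We may therefore assume that the ordering and the pattern are fixed, and that $\mathcal L_\tau\to\mathcal L_0$.

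Take a final segment of the ordering that contains exactly $m$ columns of $\Gamma$, and let $Y$ be the set of these columns. Since $\mathcal L_0$ is triangular and $\mathcal L_0\mathcal L_0^T\preceq\kappa S_0$, its columns in this segment lie in $\mathcal U_Y$.

They also span $\mathcal U_Y$. Indeed, let $u\in\mathcal U_Y$ be scaled so that $uu^T\preceq S_0$. Then $uu^T\preceq3\kappa\mathcal L_\tau\mathcal L_\tau^T$, so $w_\tau=\mathcal L_\tau^{-1}u$ is bounded. By triangularity, $w_\tau$ is supported in the segment. Any limit point $w_0$ has the same property and satisfies $u=\mathcal L_0w_0$.

This contradicts Lemma 5. Since $n=\Omega(N)$, the claim holds for all sufficiently small $\tau$. □

*Remark 4* Part (ii) is a worst-case statement. It uses time-varying gains and linear data chosen for the given $\tau$, and we do not quantify how small $\tau$ must be. On the other hand, $\kappa$ may grow arbitrarily fast with $N$.

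## 5 Examples

In this section, we examine the roles of decay, Assumption 2 and the type of constraints. Limits with prescribed active constraints are produced as in Step 3 above, with $H_{k,i}=I$.

### 5.1 A saturated integrator

Let $x_{i+1}=x_i+u_i$ with $x_N=0$, $M=1$ and unit gains. Saturate all inputs except the first and the last. Then
$$\lambda^TS_\tau\lambda\to\frac{(\lambda_0-\lambda_{N-1})^2}{N+1}.$$
An approximation with a factor independent of $\tau$ must therefore keep the corner entries, and no proper band is sufficient.

### 5.2 A chain with two drives

Let $p_{i+1}=p_i+v_i+u_i^1$ and $v_{i+1}=v_i+u_i^2$, without terminal constraints. Saturate $u^2$ except at time $0$, write $a(u)=u^2_0$, and let $Q$ be the limiting form.

The input with $a=1$, $u_0^1=0$ and $u^1_i=-1$ for $i\ge1$ has $Q=O(N)$. Hence $a^TQ^{-1}a=\Omega(1/N)$. In contrast, an input with at most $q\le N/10$ nonzeros lets $p$ drift for $\Omega(N/q)$ steps, so that $a(u)^2=O(q^3N^{-3})\,Q(u)$.

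Suppose that $VV^T\approx_\kappa Q^{-1}$ with at most $q$ nonzeros per column. The values of $Q$ on the columns sum to at most $\kappa(N+1)$, by taking a trace on the domain of $Q$. Thus $a^TVV^Ta=O(\kappa q^3N^{-2})$, which forces $\kappa^2q^3=\Omega(N)$.

The cone of such matrices $VV^T$ is closed, so Theorem 1(i) fails for this plant. Assumption 2 can therefore not be dropped.

### 5.3 A hard state constraint

Consider the sampled double integrator $p_{i+1}=p_i+v_i+u_i/2$, $v_{i+1}=v_i+u_i$, with the bound $|p_i|\le1$ and no terminal equality. If the bound is active for $2\le i\le N$, the remaining input variations are the multiples of $(1,-3,4,-4,4,\dots)$.

By the choice of gains, $M=\lfloor N/2\rfloor$ such subsystems give a limit $S_0$ whose range is a generic subspace of dimension $M$. Every nonzero vector in it has more than $N/2$ nonzeros, and $S_0$ has a positive diagonal. By compactness, for any $\kappa$ and all small $\tau$, every $\tilde S\approx_\kappa S_\tau$ has more than $N^2/2$ nonzeros.

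## 6 Conclusions

For input-constrained subsystems that satisfy Assumptions 1 and 2, sparse input sequences generate the dual Hessian up to a factor $N^{o(1)}$, for every barrier parameter. This gives a Newton step of almost linear arithmetic cost when $M\ge N$. In single-resource problems, a sparse triangular factor is guaranteed exactly for plants of storage type.

It remains open whether $O(N)$ nonzeros and a constant approximation factor can be attained together in Theorem 1, and whether the term $N^2$ in Theorem 2 can be removed when $M\ll N$.
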